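# The Sample Cost of Dropping Sign Constraints in ℓ₁-Regularized Identification of Neural Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many random stimuli ℓ₁-regularized regression needs to identify a sparse one-hidden-layer ReLU circuit with $m$ hidden units, $d\ge m$ inputs and fixed biases. Without sign constraints, its global minimizers miss any given circuit with bounded degrees and weights of order one until the number of white-noise stimuli reaches order $m\min\{d^{2/3},m^2\}/\log d$. This holds for every regularization strength. The bound is tight up to powers of $\log d$: we prove matching exact recovery for a sum of rectified pixels, with Gaussian white noise and noiseless responses. In that setting, constraining the signs of both layers lowers the requirement to $m\,\mathrm{polylog}\,d$. Constraining only the first layer, which suffices for identifiability, leaves it cubic in $m$ when $d\ge m^3$. Finally, an excitatory skip pathway can raise the requirement to order $d$ even when every sign is known.

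## 1 Introduction

The ℓ₁ penalty is a standard tool for estimating sparse systems. In a linear model with a well-behaved random design, it finds $m$ nonzero coefficients among $d$ from about $m\log d$ observations [16]. This economy matters in circuit neuroscience, where recording time is short and most candidate synapses are absent.

Bagherian et al. [2] applied the penalty to retinal circuits. They fit a ReLU network with fixed biases and penalize the ℓ₁ norm of its weights. In their simulations the method succeeds when the signs of the weights are prescribed and fails when they are not. They also prove that a nondegenerate one-hidden-layer circuit with a nonnegative first layer is identifiable from unlimited queries. They leave finite-sample guarantees open, and suggest that these may depend on skip connections.

Identifiability does not by itself account for the role of signs. Their proof uses nonnegativity only to find a region where all hidden units are silent, and fixed negative biases already provide such a region around the origin. We therefore ask: *what do sign constraints save in data?*

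We prove a lower bound that applies to every circuit with bounded degrees and weights of order one. We then match it for the *Y-cell*, a sum of $m$ rectified pixels. For this circuit, with Gaussian white noise and noiseless responses, minimum-ℓ₁ interpolation has the following thresholds. Tildes hide powers of $\log d$.

| Signs prescribed | Stimuli needed for exact recovery |
|---|---|
| none | $\tilde\Theta(m\min\{d^{2/3},m^2\})$ |
| first layer only | $\tilde\Omega(\min\{d,m^3\})$, and $\tilde\Theta(m^3)$ if $d\ge m^3$ |
| all | $\tilde\Theta(m)$ |

Even with no irrelevant inputs, the unconstrained method needs about $m^{5/3}$ stimuli. We also show that the last row does not extend to all circuits. With all signs prescribed and unrestricted fitted width, adding an excitatory skip pathway can raise the requirement above $d/3$.

## 2 Related work

**Recovery of sparse networks.** Li, Wang and Ding [9] prove stable recovery under an ℓ₁ penalty on the first-layer matrix, with a sample size logarithmic in the input dimension. Wang et al. [17] study exact recovery of simple planted networks under weight decay. Fridovich-Keil and Pilanci [7] recover sparse networks by iterative hard thresholding. These estimators differ from that of [2], which puts an ℓ₁ penalty on both layers. Rescaling is known to turn such penalties into nonconvex functions of each unit's gain [11]. To our knowledge, the resulting sample complexity has not been determined.

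**Memorization.** The closest lower bound is due to Ardeshir, Hsu and Sanford [1]. They show that minimum $\mathcal R$-norm interpolation needs nearly $d^2$ examples to learn parity. As in their work, the obstacle here is a memorizing network that is cheaper than the target.

Memorization with about $n/d$ units goes back to Baum [3]. Bubeck et al. [6] give an exact ReLU construction with large weights and an approximate one with nearly optimal weights. We borrow their use of two nearby units as a gated linear function. We need an exact fit with fixed biases and small ℓ₁ norm, which we obtain by a fixed-point argument.

**Signs as regularizers.** In linear regression, nonnegativity can bound the ℓ₁ norm when the features have positive mean [5, 13]. We apply that idea to products of input and output weights. Our recovery proof also draws on the small-ball method [10] and on Stein and Fourier tests for hidden units [8].

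## 3 Problem Statement

We consider the network analyzed in [2], with one output:
$$f(x;W)=\sum_{j=1}^N a_j\,(w_j\cdot x-1)_+ + v\cdot x,\qquad x\in\mathbb R^d. \tag{1}$$
The vector $v$ is the skip connection. The *cost* of the network is
$$|W|=\sum_j\big(|a_j|+\|w_j\|_1\big)+\|v\|_1 .$$
Given stimuli $x_1,\dots,x_n$, responses $y_1,\dots,y_n$ and a set $\mathcal W$ of allowed weights, the estimator is
$$\widehat W\in\operatorname*{argmin}_{W\in\mathcal W}\ \sum_{t=1}^n\big(f(x_t;W)-y_t\big)^2+\lambda|W|. \tag{2}$$
By $\lambda=0$ we mean minimizing $|W|$ among the networks that fit the data exactly. Following [2], we compare an estimate with the true weights $W^*$ by the system recovery score
$$R_{\rm sys}=\frac{2\langle\widehat W,W^*\rangle}{\|\widehat W\|_2^2+\|W^*\|_2^2}.$$
*Exact recovery* means that $W^*$ is the only minimizer, up to relabeling units and adding units whose weights are all zero.

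**Summary of assumptions.**

1. *Biases.* They are known and fixed as in (1).
2. *White noise.* All pixels $x_t^{(k)}$ are independent, with a common law. This law is symmetric about $1$, is sub-Gaussian and has a bounded density. Examples are the uniform law on $[0,2]$ and *Gaussian white noise*, $N(1,\sigma^2)$ with fixed $\sigma\in(0,1]$.
3. *Sparsity.* The true circuit $f^*$ has $m$ hidden units, where $2\le m\le d$, each connected to the input and the output. It is *$\kappa$-regular* if each unit has at most $\kappa$ inputs, each pixel feeds at most $\kappa$ units, there are at most $\kappa m$ skip synapses, and all nonzero weights have magnitude in $[1/\kappa,\kappa]$.
4. *Signs.* The set $\mathcal W_{\rm none}$ imposes no signs, $\mathcal W_{\rm first}$ requires every $w_j\ge0$, and $\mathcal W_{\rm all}$ requires all weights to be nonnegative. The fitted width is any $N\ge m$, or is unrestricted.

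## 4 Theoretical Analysis

A short calculation suggests the answer. The true circuit costs about $m$, and its response fluctuates by at most about $\sqrt m$. If $n\ll d$, a linear function with ℓ₁ norm about $\sqrt{nm}$ fits these fluctuations. Splitting that gain between two layers reduces its cost to $(nm)^{1/4}$, which is below $m$ until $n\approx m^3$.

If $n>d$, about $n/d$ nonlinear units must share the gain. Their cost should be $\sqrt{n/d}\,(nm)^{1/4}$, which is below $m$ until $n\approx md^{2/3}$.

The first theorem makes both calculations rigorous. All proofs are in the Appendix.

**Theorem 1.** *Fix a white-noise law, $\kappa\ge1$ and $\delta\in(0,1)$. There is $c>0$ with the following property. Let $f^*$ be $\kappa$-regular, and let $y_t=f^*(x_t)+\xi_t$ with $\mathbb E\xi_t^2\le m$. Suppose that either*

* *(a) $\mathcal W=\mathcal W_{\rm none}$ and $1\le n\le c\,m\min\{d^{2/3},m^2\}/\log d$; or*
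* *(b) $\mathcal W=\mathcal W_{\rm first}$ and $1\le n\le c\min\{d,\ m^3/\log d\}$.*

*Then, with probability at least $1-\delta$, for every $\lambda\ge0$ every minimizer of (2) has $|\widehat W|\le\delta m$, and has $R_{\rm sys}\le\delta$ under every labeling of its units. If the pixels are bounded, it also uses at most $\delta m$ hidden units.*

The theorem covers noiseless responses, and it holds even when the fitted width is exactly $m$. The next theorem shows that its exponents in (a) cannot be raised.

**Theorem 2.** *Let $f^*(x)=\sum_{k=1}^m(x^{(k)}-1)_+$ be the Y-cell. Suppose that the stimuli are Gaussian white noise, the responses are noiseless and $\lambda=0$. There is $C=C(\sigma)$ such that (2) recovers $f^*$ exactly with probability at least $1-1/d$ in each of these cases:*

* *(a) $\mathcal W=\mathcal W_{\rm none}$ or $\mathcal W_{\rm first}$, and $n\ge C\,m\min\{d^{2/3},m^2\}\log^8 d$;*
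* *(b) $\mathcal W=\mathcal W_{\rm all}$ and $n\ge C\,m\log^{10}d$.*

Part (b) is also tight up to logarithms. If $n<m$, some small nonzero change of the $m$ output weights preserves all responses. Either this change or its negative does not increase the cost.

**Discussion of assumptions.** Both theorems concern global minimizers of (2). They do not limit other estimators, and they do not describe what a local optimizer finds. Theorem 2 is proved for one family of circuits and for Gaussian pixels, which can be negative. Theorem 1 also covers nonnegative stimuli. We have not optimized the logarithms.

**Why both layers matter.** A unit with large nonnegative input weights and a large output weight has a large mean response. If output weights can have either sign, a second unit cancels this mean at little cost. If all output weights are nonnegative, the data rule such a unit out.

## 5 Skip Connections & Practical Considerations

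### 5.1 A skip pathway can undo the benefit of sign constraints

The penalty charges a skip connection in proportion to its gain. It charges a hidden unit roughly in proportion to the square root of its gain. A hidden unit that stays active is therefore a cheap substitute for a skip pathway, provided its fixed bias can be canceled.

**Theorem 3.** *Let the stimuli be white noise and the fitted width unrestricted. There is $c>0$, depending on the pixel law, such that the following hold for all responses and all $\lambda\ge0$.*

* *(a) Let $\mathcal W=\mathcal W_{\rm all}$ and $n\le d/3$. With probability at least $1-e^{-cd}$, every minimizer satisfies $\|\hat w_j\|_1\le\hat a_j+1$ for all $j$. It also satisfies $\|\hat v\|_1<6$, unless $\hat v\cdot x_t<0$ for some $t$.*
* *(b) Let $\mathcal W=\mathcal W_{\rm none}$ or $\mathcal W_{\rm first}$, and let the pixels be nonnegative. With probability at least $1-ne^{-cd}$, every minimizer satisfies $\|\hat v\|_1<15$.*

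Consider the *XY-cell*, obtained by adding $\sum_{k\le m}x^{(k)}$ to the Y-cell, with $m\ge15$. Its skip pathway is nonnegative on all the stimuli if the pixels are nonnegative. For Gaussian pixels this holds with probability at least $1-ne^{-m/2}$.

Hence, when $d$ is polynomial in $m$, exact recovery of the XY-cell needs more than $d/3$ stimuli even with all signs known. Under Gaussian white noise the Y-cell needs only $\tilde O(m)$. This proves one form of the dependence on skip connections suggested in [2]. With nonnegative pixels and free output signs, part (b) raises the requirement to $e^{\Omega(d)}$.

### 5.2 Excluding candidate inputs can save polynomially many stimuli

Without sign constraints, the Y-cell threshold grows as $d^{2/3}$ throughout $m\le d\le m^3$. Anatomical knowledge that removes candidate inputs is thus worth much more here than in a sparse linear model.

It can matter with sign constraints as well. By Theorem 3(a), even the single unit $(x^{(1)}+x^{(2)}+x^{(3)}-1)_+$ needs more than $d/3$ stimuli for exact recovery. Any extension of Theorem 2(b) must therefore restrict the balance between input and output weights.

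## 6 Conclusion

For the Y-cell under Gaussian white noise, sign constraints reduce the data needed by ℓ₁-regularized identification by a factor of $\min\{d^{2/3},m^2\}$, up to logarithms. The unconstrained lower bound holds for every regular circuit. It remains open which circuits admit nearly linear recovery under sign constraints, and whether gradient-based training has the same thresholds as the global minimizer.

## A Appendix

### A.1 Standard facts

The positive constants $c,C$ may depend on the pixel law and may change between lines. Besides scalar tail bounds and Gaussian concentration, we use the following.

**(F1)** [15, Theorems 4.4.5 and 4.6.1] Let $Z$ be a $p\times q$ matrix with i.i.d. centered sub-Gaussian entries of positive variance. With probability at least $1-Ce^{-u^2}$,
$$\|Z\|\le C(\sqrt p+\sqrt q+u),\qquad \lambda_{\min}(ZZ^\top)^{1/2}\ge c\sqrt q-C(\sqrt p+u).$$

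**(F2)** [14] Consider a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $R$. If its mean is at least $\mu I$, then it is at least $\mu I/2$ with probability at least $1-ne^{-\mu/(8R)}$.

**(F3)** [18] The convex hull of $d$ i.i.d. symmetric random vectors with a density on $\mathbb R^n$ misses the origin with probability $2^{1-d}\sum_{i<n}\binom{d-1}{i}$.

**(F4)** [12, Chapter 26] Let $\mathfrak R(\mathcal F)=\mathbb E\sup_{g\in\mathcal F}\frac1n\sum_t\epsilon_tg(x_t)$, with independent uniform signs $\epsilon_t$. Applying a $1$-Lipschitz map to each value $g(x_t)$ does not increase this quantity, even conditionally on the stimuli. The map may depend on $x_t$.

**(F5)** [4], with symmetrization. Let $\mathcal F$ be a separable class of $[0,\Lambda]$-valued functions with variances at most $s^2$. With probability at least $1-e^{-u}$,
$$\sup_{g\in\mathcal F}\Big(\mathbb Eg-\frac1n\sum_tg(x_t)\Big)\le4\mathfrak R(\mathcal F)+\sqrt{\frac{2s^2u}{n}}+\frac{4\Lambda u}{3n}.$$

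### A.2 Proof of Theorem 1

Write $\bar x$ for the mean pixel of $x$, and $\ell=\ell^+-\ell^-$ for the splitting of a vector into its positive and negative parts.

**Lemma 1.** *Suppose that $\bar x_t\ge1/2$ and $\ell^\pm\cdot x_t\ge-B\|\ell\|_1$ for all $t$, where $B\ge0$. Then two units with nonnegative input weights compute $\ell\cdot x$ on the stimuli at cost at most $2\sqrt{2(1+4B)\|\ell\|_1}+4$.*

*Proof.* For $a>0$ put $g=2+2B\|\ell\|_1/a$ and $w^\pm=\ell^\pm/a+(g/d)\mathbf 1$. Then $w^\pm\cdot x_t\ge1$, so
$$a(w^+\cdot x_t-1)_+-a(w^-\cdot x_t-1)_+=\ell\cdot x_t .$$
The cost is $2a+(1+4B)\|\ell\|_1/a+4$. Minimize over $a$. ∎

**Lemma 2.** *Fix $c_0>0$. Let $c_0d\le n\le d^{5/3}$ and $Y>0$, and put $M=\lceil C_1(n/d)\log d\rceil$ for a large constant $C_1$. With probability at least $1-C/d$, every response vector $y$ with $\|y\|_2\le Y$ is fitted exactly by a network (1) with at most $2M$ units and cost at most $C(\sqrt{MY}+M)$.*

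*Proof.* We may assume that $d$ is large. The differences $x^{(2k)}-x^{(2k-1)}$ are i.i.d., symmetric and sub-Gaussian, with bounded density. Call the first $M$ of them $u_1,\dots,u_M$, and collect the next $\lfloor d/4\rfloor$ in a vector $\zeta$. Let $u_{tj}$ and $\zeta_t$ be their values on $x_t$, and let $Z$ have rows $\zeta_t$.

**The network.** Put $g=\max\{g_0,\sqrt{Y/M}\}$. Here $g_0$ is a constant large enough that $p=\Pr(u_j>1/g)$ lies in $[1/4,1/2]$. Let $\Gamma\ge1$ be a large constant.

Given vectors $\beta=(\beta_1,\dots,\beta_M)$, set $a_j=\Gamma\sqrt d\,\|\beta_j\|_2/g$ and form
$$\sum_{j:\,\beta_j\ne0}a_j\Big[\big(gu_j+\beta_j\cdot\zeta/a_j-1\big)_+-(gu_j-1)_+\Big].$$
Since $\|\beta_j\|_1/a_j\le g$, its cost is at most
$$\sum_j(2a_j+6g)\le2\Gamma\sqrt{Md}\,\|\beta\|_2/g+6Mg. \tag{3}$$
Its response vector is continuous in $\beta$. Write it as $A\beta+E(\beta)$, where
$$(A\beta)_t=\sum_j\mathbb 1[u_{tj}>1/g]\,\beta_j\cdot\zeta_t .$$

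**The linear part.** By (F1) and a union bound over nonempty row sets $I$, with probability at least $1-C/d$,
$$\|Z\|^2\le Cn,\qquad cd\le\|\zeta_t\|_2^2\le Cd,\qquad\|Z_I\|^2\le C_2(d+|I|\log d) \tag{4}$$
for all $t$ and $I$.

We have $AA^\top=\sum_jD_jZZ^\top D_j$, where the $D_j$ are independent diagonal matrices with Bernoulli($p$) entries. Given $Z$, each term has norm at most $Cn$ and mean
$$p^2ZZ^\top+p(1-p)\operatorname{diag}(\|\zeta_t\|_2^2)\succeq cdI.$$
By (F2), $AA^\top\succeq c_1MdI$ with probability at least $1-C/d$. The constant $c_1$ does not depend on $C_1$ or $\Gamma$.

**The error.** Put $\theta_{tj}=\beta_j\cdot\zeta_t/\|\beta_j\|_2$. For real $r,s$,
$$\big|(r+s)_+-r_+-\mathbb 1[r>0]s\big|\le|s|\,\mathbb 1[|r|\le|s|].$$
Hence
$$|E(\beta)_t|\le\sum_j\|\beta_j\|_2\,|\theta_{tj}|\ \mathbb 1\Big[|u_{tj}-1/g|\le\frac{|\theta_{tj}|}{\Gamma\sqrt d}\Big]. \tag{5}$$

Let $\tau=\sqrt{2C_2\log d}$. Call a pair $(t,j)$ *close* if $|u_{tj}-1/g|\le C/\Gamma$, and *very close* if $|u_{tj}-1/g|\le\tau/\sqrt d$. These notions do not involve $\beta$. By Chernoff bounds, with probability at least $1-C/d$:

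* each $t$ is in at most $C(M/\Gamma+\log d)$ close pairs;
* each $t$ is in at most $C(M\tau/\sqrt d+\log d)$ very close pairs;
* each $j$ is in at most $C(n\tau/\sqrt d+\log d)$ very close pairs.

First take the terms of (5) with $|\theta_{tj}|>\tau$. Only close pairs contribute, because $|\theta_{tj}|\le C\sqrt d$. For fixed $j$, apply (4) to $I=\{t:|\theta_{tj}|>\tau\}$. This gives
$$\sum_{t\in I}\theta_{tj}^2\le C_2d+\tfrac12|I|\tau^2\le C_2d+\tfrac12\sum_{t\in I}\theta_{tj}^2,$$
so the sum is at most $2C_2d$. By Cauchy–Schwarz, these terms form a vector of squared norm at most
$$C(M/\Gamma+\log d)\,d\,\|\beta\|_2^2 .$$

Among the remaining terms, only very close pairs contribute. They form a vector of squared norm at most
$$C\Big(\frac{M\tau}{\sqrt d}+\log d\Big)\,\tau^2\Big(\frac{n\tau}{\sqrt d}+\log d\Big)\|\beta\|_2^2=o(Md)\,\|\beta\|_2^2 .$$
Here we used $n\le d^{5/3}$ and $M\ge(n/d)\log d$. Taking $\Gamma$ and $C_1$ large, we obtain
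$$\|E(\beta)\|_2\le\tfrac12\sqrt{c_1Md}\,\|\beta\|_2\qquad\text{for all }\beta .$$

**The exact fit.** The continuous map
$$\beta\mapsto A^\top(AA^\top)^{-1}\big(y-E(\beta)\big)$$
sends the ball of radius $2Y/\sqrt{c_1Md}$ into itself. By Brouwer's theorem it has a fixed point, at which $A\beta+E(\beta)=y$. By (3), the cost is at most $C(Y/g+Mg)\le C(\sqrt{MY}+M)$. ∎

*Proof of Theorem 1.* Here $C$ may also depend on $\kappa$ and $\delta$, and $c$ denotes the constant in the theorem. Since $n\ge1$, taking $c$ small forces $m$ and $d$ to be large. In both cases $n\le cm^3/\log d$ and $n\le d^{5/3}$.

The circuit depends on at most $2\kappa m$ pixels and is $(\kappa^3+\kappa)$-Lipschitz in each. The Efron–Stein inequality gives $\operatorname{Var}f^*\le Cm$. Its mean $\mu$ satisfies $|\mu|\le Cm$. Thus $y'_t=y_t-\mu\bar x_t$ satisfies
$$\mathbb E(y_t')^2\le C(m+m^2/d)\le Cm.$$
With probability at least $1-\delta/2$, all of the following hold:

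* $\|y'\|_2\le Y:=C\sqrt{nm}$;
* every $\bar x_t\ge1/2$;
* every pixel has magnitude at most $C\sqrt{\log d}$.

By Lemma 1 with $B=0$, two units compute $\mu\bar x$ on the stimuli at cost $C\sqrt m$. It remains to fit $y'$. Fix a small constant $c_0$, and take $c\le c_0$.

Suppose that $n\le c_0d$, as always holds in case (b). Apply (F1) to the matrix of pixel differences. With probability at least $1-C/d$, there is $\ell$ with $\ell\cdot x_t=y'_t$ for all $t$ and $\|\ell\|_2\le CY/\sqrt d$. Then $\|\ell\|_1\le CY$. Lemma 1 computes this function within $\mathcal W_{\rm first}$ at cost at most
$$C(nm\log d)^{1/4}+4\le Cc^{1/4}m+4 .$$

Suppose instead that $n>c_0d$, so we are in case (a). Apply Lemma 2. Since $n\le cmd^{2/3}/\log d$, we have $M\le Ccm+1$ and $MY\le Cc^{3/2}m^2$.

In either case, for any fixed $\delta'>0$ and small enough $c$, with probability at least $1-\delta$ some allowed network with at most $m$ units fits the data exactly at cost at most $\delta'm$. Comparing objectives gives $|\widehat W|\le\delta'm$ for every $\lambda\ge0$.

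Since $\|W^*\|_\infty\le\kappa$ and $\|W^*\|_2^2\ge2m/\kappa^2$, we get $R_{\rm sys}\le\kappa^3\delta'$. Finally, every nonzero unit of a minimizer is active on some stimulus, since otherwise it could be deleted. If the pixels are bounded by $B_0$, each such unit costs at least $1/B_0$. There are then at most $B_0\delta'm$ of them. Take $\delta'$ small. ∎

### A.3 Proof of Theorem 2

Write $x=\mathbf 1+\sigma z$ with $z$ standard Gaussian, and put
$$L=C_0\log d,\qquad\omega=\sqrt L,\qquad\Lambda=L^4\sqrt m,\qquad X(x)=1+\|x\|_\infty .$$
The large constant $C_0$ is chosen last, and no other constant in the proof depends on it.

Let $W$ be any network with $|W|\le|W^*|=2m$, and let $h=f(\cdot\,;W)-f^*$. We must show that $h$ vanishes on the stimuli only if $W=W^*$. We first measure the error in the weights by linear tests of $h$. We then show that this error cannot be confined to rare stimuli, and finally pass to the sample.

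**Tests for the true units.** Let $\varphi$ be the standard normal density, and define
$$\psi(u)=\frac{\sqrt{2\pi}}{\sigma}\big((i\omega-u)^2-1\big)e^{i\omega u},\qquad T_kq=\mathbb E\big[q(x)\,\psi(z^{(k)})\big].$$
The function $\psi(u)\varphi(u)$ is $\sqrt{2\pi}/\sigma$ times the second derivative of $\varphi(u)e^{i\omega u}$. Hence $T_k$ annihilates affine functions.

For $w\neq0$, put $s=\|w\|_2$, $\rho=w^{(k)}/s$ and $b=(\mathbf 1\cdot w-1)/(\sigma s)$. Given $w\cdot z/s=-b$, the coordinate $z^{(k)}$ has law $N(-\rho b,1-\rho^2)$. Integrating by parts twice therefore gives
$$T_k\big[(w\cdot x-1)_+\big]=s\rho^2\exp\Big(-\frac{b^2}2-i\omega\rho b-\frac{L(1-\rho^2)}2\Big). \tag{6}$$
The modulus of (6) is at most $|w^{(k)}|$. If $\rho^2\le1/2$, it is at most $|w^{(k)}|e^{-L/4}$. Also $T_kf^*=1$ for $k\le m$.

**Lemma 3.** *We can add zero units to $W$ and relabel it so that $|a_k|\le2$ and $\|w_k-e_k\|_1\le1$ for $k\le m$, and so that the ℓ₁ distance $J=|W-W^*|$ satisfies*
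$$J\le CL\sum_{k\le m}\min\{1,|T_kh|\}.$$

*Proof.* For $k\le m$, let $U_k$ be the set of units with $(w_j^{(k)})^2>\|w_j\|_2^2/2$. These sets are disjoint. Let $\gamma_k$ be the total cost of $U_k$, and let $t_k$ be its contribution to $T_kf(\cdot\,;W)$. Put
$$\varepsilon_k=\min\{1,|t_k-1|\},\qquad\eta_k=\gamma_k-2+3\varepsilon_k .$$
We choose the unit to be labeled $k$ so that it and the units of $U_k$ together contribute at most $CL\eta_k$ to $J$.

Drop the subscript $k$ from $\gamma,t,\varepsilon,\eta$. For $j\in U_k$ let
$$p_j=|w_j^{(k)}|,\qquad o_j=\|w_j\|_1-p_j,\qquad \alpha_j=\sqrt{|a_j|p_j}.$$
Then
$$\gamma=2\sum_j\alpha_j+D,\qquad D=\sum_j\Big[\big(\sqrt{|a_j|}-\sqrt{p_j}\big)^2+o_j\Big].$$
By (6), $\sum\alpha_j^2\ge|t|\ge1-\varepsilon$, so $\sum\alpha_j\ge1-\varepsilon$. It follows that
$$0\le\varepsilon\le\eta,\qquad D\le\eta,\qquad\sum_j\alpha_j\le1+\eta/2 .$$

Fix a small constant $c_2$. If $\eta\ge c_2/L$, give the label $k$ to a new zero unit. The contribution to $J$ is $\gamma+2\le\eta+4\le CL\eta$.

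Suppose that $\eta<c_2/L$. Give the label $k$ to the unit $(a,w)$ of $U_k$ with the largest $\alpha_j$. Its value $\alpha$ satisfies
$$\alpha\ge\frac{\sum\alpha_j^2}{\sum\alpha_j}\ge1-\frac{3\eta}2 .$$
The other $\alpha_j$ sum to at most $2\eta$. So the other units of $U_k$ cost at most $5\eta$ and contribute at most $4\eta^2\le\eta$ to $t$. Therefore
$$\big|\,a\,T_k[(w\cdot x-1)_+]-1\,\big|\le2\eta. \tag{7}$$

For the chosen unit we have $|a|p=1+O(\eta)$, $p=1+O(\sqrt\eta)$ and $o\le\eta$. If $w^{(k)}<0$, then $|b|\ge1$, and (6) contradicts (7). Thus $w^{(k)}=p$ and
$$b=\frac{p-1+O(\eta)}{\sigma s}=O(\sqrt\eta).$$
For small $c_2$ this gives $|\omega\rho b|<1$. Comparing phases in (6) and (7) now yields $a>0$ and $|b|=O(\eta)$. Hence $p=1+O(\eta)$ and $a=1+O(\eta)$, and the contribution to $J$ is $O(\eta)$.

Let $\gamma_0$ be the cost of the skip connection and of the units in no $U_k$. Since $\gamma_0+\sum_k\gamma_k\le2m$,
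$$J\le CL\Big(\gamma_0+\sum_k\eta_k\Big)\le3CL\sum_k\varepsilon_k .$$
Each weight $|w_j^{(k)}|$ with $j\notin U_k$ is counted in $J$, and $|a_j|\le2m$. By (6),
$$\sum_k|T_kh-(t_k-1)|\le2me^{-L/4}J.$$
For large $C_0$ this term is absorbed by the left side. ∎

From now on we use this labeling. Note that $J\le4m$.

**A decomposition of $h$.** Let $\mathcal A$ be the symmetric convex hull of the following functions, where $\|w\|_1\le1$:

* $w\cdot x$;
* $(w\cdot x-\theta)_+$ for $\theta\in[0,1]$;
* $2^l\big[(x^{(k)}-1+2^{-l}w\cdot x)_+-(x^{(k)}-1)_+\big]$ for $k\le m$ and integers $l\ge0$.

Every function in $\mathcal A$ is bounded in magnitude by $X$. For $k\le m$, the error of unit $k$ equals
$$a_k\big[(w_k\cdot x-1)_+-(x^{(k)}-1)_+\big]+(a_k-1)(x^{(k)}-1)_+ .$$
The bracket lies in $2\|w_k-e_k\|_1\mathcal A$. Consequently
$$h=h_0+\sum_{j>m}a_j(w_j\cdot x-1)_+,\qquad h_0\in4J\mathcal A, \tag{8}$$
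and the units $j>m$ have total cost at most $J$. In particular $|h|\le(4+J)JX$, so $\|h\|_{L^2}\le Cm\sqrt L\,J$.

**Lemma 4.** *If $J>0$ and $\hat h=h/\min\{1,J\}$, then*
$$\mathbb E\min\{|\hat h|,\Lambda\}\ge\frac{c\max\{1,J\}}{L^3\sqrt m}.$$

*Proof.* Call a term *negligible* if it is at most $(mL)^Ce^{-cL}J$. For large $C_0$, such terms can be absorbed in the inequalities below.

For any $q\in L^2$ we can write $\sum_{k\le m}|T_kq|=\mathbb E[qH]$, where $H=\sum_{k\le m}\chi_k\psi(z^{(k)})$ and $|\chi_k|=1$. The summands are independent and centered, with sub-exponential norm at most $CL$. Bernstein's inequality gives $\Pr(|H|>CL\sqrt m\,u)\le4e^{-u}$ for $u\ge1$. Splitting at $u=L$ and using Hölder's inequality,
$$\sum_{k\le m}|T_kq|\le CL^2\sqrt m\;\mathbb E|q|+CL\sqrt m\,e^{-L/4}\|q\|_{L^2}. \tag{9}$$

If $J\le1$, then Lemma 3 and (9) give $\mathbb E|\hat h|\ge c/(L^3\sqrt m)$. Since $|\hat h|\le5X$, truncation at $\Lambda$ loses at most $e^{-L}$. This proves the claim in that case.

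Now let $J>1$. We find a small subspace outside of which $h$ varies slowly. Call a unit *heavy* if its cost exceeds $L^2$, and *light* otherwise. Heavy units have labels $j>m$, so there are at most $J/L^2$ of them.

Let $\Delta$ be the matrix whose rows are $w_j-w_j^*$ for the light units. Each row has ℓ₁ norm at most $L^2$, so $\|\Delta\|_F^2\le L^2J$. Let $V$ be spanned by:

* the input weight vectors of the heavy units;
* the top $\lfloor J/L^2\rfloor$ right singular vectors of $\Delta$;
* the skip vector $v$, if $J\ge L^2$.

Then $\dim V\le3J/L^2$, and $\Delta$ has norm at most $L^2$ on $V^\perp$. The light output weights have Euclidean norm at most $L\sqrt{2m}$. Along $V^\perp$, the function $h$ is therefore Lipschitz with constant at most
$$L\sqrt{2m}\,(1+L^2)+L^2+\sqrt m\le CL^3\sqrt m .$$

Let $P$ be the orthogonal projection onto $V$, and put $F=\mathbb E[h\mid Pz]$. Let $x'$ be obtained from $x$ by resampling the component of $z$ in $V^\perp$. By Gaussian concentration, $\mathbb E(|h(x)-h(x')|-\Lambda)_+$ is negligible. Hence
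$$\mathbb E|h-F|\le\mathbb E|h(x)-h(x')|\le2\,\mathbb E\min\{|h|,\Lambda\}+\text{negligible}. \tag{10}$$

Most of the tests cannot see $F$. Put $\pi_k=\|Pe_k\|_2^2$ and $Q=(Pz)^{(k)}$. A Gaussian integral gives
$$\mathbb E[\psi(z^{(k)})\mid Pz]=\frac{\sqrt{2\pi}}{\sigma}\big((i\omega\pi_k-Q)^2-\pi_k\big)\,e^{i\omega Q-L(1-\pi_k)/2}.$$
If $\pi_k\le1/2$, it follows that $|T_kF|\le CLe^{-L/4}\|h\|_{L^2}$, which is negligible. At most $2\dim V\le6J/L^2$ indices have $\pi_k>1/2$.

Apply Lemma 3, and then (9) with $q=h-F$. We obtain
$$J\le\frac{CJ}{L}+CL^3\sqrt m\;\mathbb E|h-F|+\text{negligible}.$$
Together with (10), this proves the lemma. ∎

**Lemma 5.** *If $n\le e^L$, then $\mathfrak R(\mathcal A)\le CL/\sqrt n$.*

*Proof.* Condition on the stimuli. Put $X_*=\max_tX(x_t)$ and $\gamma=\min_{t,\,k\le m}|x_t^{(k)}-1|$.

The unit ℓ₁ ball of affine functions has conditional complexity at most $CX_*\sqrt{(\log d)/n}$. By (F4), so do the first two families defining $\mathcal A$, and so does the third family for each fixed $(k,l)$.

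For $l\ge l_*:=\lceil\log_2(X_*/\gamma)\rceil$, the values of the third family on the stimuli no longer depend on $l$. Including negatives, there are thus at most $2m(l_*+1)+4$ distinct families. By bounded differences, the supremum over each is sub-Gaussian about its mean with parameter $X_*/\sqrt n$. Their union, and hence its convex hull, has conditional complexity at most
$$CX_*\sqrt{\frac{\log d+\log(l_*+2)}{n}} .$$
We have $\mathbb EX_*^2\le CL$. Since $\Pr(\gamma<u)\le Cnmu$, we also have $\mathbb El_*\le CL$. Cauchy–Schwarz completes the proof. ∎

*Proof of Theorem 2.* Put $K=\min\{d^{1/3},2m\}$ in case (a), and $K=3L$ in case (b). Extra stimuli only remove competing networks, so we may take
$$n=\lceil C_3K^2L^8m\rceil\le e^L$$
for a large constant $C_3$. With probability at least $1-1/(2d)$, we have $X(x_t)\le L$ for all $t$, and every pixel has sample mean at least $1/2$. Work on this event. Suppose that some allowed $W$ with $|W|\le2m$ and $J>0$ fits the data.

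**Splitting off the expensive units.** We claim that $h=G+S$ with $S\in5KJ\mathcal A$, where $G$ consists of at most $J/K$ units of $W$. Moreover, $G=0$ unless we are in case (a) with $K=d^{1/3}$ and $J>1$. We use the fact that each unit in (8) lies in $|a_j|\max\{1,\|w_j\|_1\}\mathcal A$.

In case (a), let $G$ consist of the units $j>m$ with cost above $K$. There are none if $K=2m$ or $J\le1$. The other units $j>m$ sum to an element of $KJ\mathcal A$, which proves the claim.

In case (b), the signs and the exact fit give
$$\sum_{j>m}a_j(w_j\cdot x_t-1)\le-h_0(x_t)\le4JL .$$
Averaging over $t$ and using $w_j\ge0$ yields $\sum_{j>m}a_j\|w_j\|_1\le10JL$. Thus $h\in15JL\mathcal A$, which is the claim with $G=0$. This is the only use of the sign constraints.

**Discretizing $G$.** Choose $J_0\in\{1,2,4,\dots\}$ with $J_0\le\max\{1,J\}<2J_0$. After rescaling $S$ when $J<1$, we have $\hat h=G+S$ with $S\in10KJ_0\mathcal A$. By Lemma 4,
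$$\mathbb E\min\{|\hat h|,\Lambda\}\ge2r,\qquad r:=\frac{cJ_0}{L^3\sqrt m}.$$

Round the weights of $G$ toward zero to multiples of $e^{-L}$. The result $G'$ satisfies
$$|G-G'|\le2mde^{-L}X\le rX/(4L).$$
For given $J_0$, it belongs to a list that does not depend on the stimuli. The list is $\{0\}$ unless we are in case (a) with $K=d^{1/3}$. In that case its size is at most $\exp(CLdJ_0/K)=\exp(CK^2LJ_0)$.

Since $\mathbb EX\le L$, the function $q=\min\{|G'+S|,\Lambda\}$ satisfies
$$\mathbb Eq\ge r,\qquad\frac1n\sum_tq(x_t)\le\frac r4 . \tag{11}$$

**Ruling out (11).** Fix $J_0$ and $G'$, and let $S$ range over $10KJ_0\mathcal A$. By (F4) and Lemma 5, the resulting functions $q$ have complexity at most $CKJ_0L/\sqrt n$. This is at most $r/20$ for large $C_3$.

For each $r'\in\{r,2r,4r,\dots\}$, consider those $q$ with $r'\le\mathbb Eq<2r'$. Their variances are at most $2\Lambda r'$. Apply (F5) with $u=nr'/(64\Lambda)$. Except with probability $e^{-u}$, every such $q$ has sample mean at least
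$$r'-\frac r5-\frac{r'}4-\frac{r'}{48}>\frac r2 .$$
Summing over $r'$, the probability that (11) holds for some $S$ is at most
$$2e^{-nr/(64\Lambda)}\le2\exp(-cC_3K^2LJ_0).$$
For large $C_3$, the sum of these bounds over all $G'$ and $J_0$ is at most $1/(2d)$.

Hence, with probability at least $1-1/d$, every allowed network of cost at most $2m$ that fits the data has $J=0$. ∎

### A.4 Proof of Theorem 3

No change to a minimizer can preserve its responses and lower its cost. Since the width is unrestricted, such a change may add units.

**(a)** Apply (F3) to the $d$ vectors $(x_t^{(k)}-1)_{t\le n}$. Since $n\le d/3$, with probability at least $1-e^{-cd}$ there is $\nu\ge0$ with
$$\|\nu\|_1=1\qquad\text{and}\qquad\nu\cdot x_t=1\ \text{ for all }t.$$

For $0<s<1$, replace a unit $(a,w)$ by $\big(a/s,\ sw+(1-s)\nu\big)$. This preserves its signs and its responses on the stimuli. The new cost is $a/s+s\|w\|_1+1-s$. If $\|w\|_1>a+1$, this is smaller than the old cost for $s$ near $1$. The first claim follows.

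Now suppose that $\hat v\ne0$ and $\hat v\cdot x_t\ge0$ for all $t$. Put $a=\sqrt{\|\hat v\|_1}$. The unit $(a,\ \hat v/a+\nu)$ reproduces the skip connection on the stimuli at cost $2a+1$. Hence $a^2\le2a+1$, and $\|\hat v\|_1\le(1+\sqrt2)^2<6$.

**(b)** With probability at least $1-ne^{-cd}$, every $\bar x_t\ge1/2$. Lemma 1 with $B=0$ then replaces the skip connection by two allowed units. Hence
$$\|\hat v\|_1\le2\sqrt{2\|\hat v\|_1}+4,$$
which gives $\|\hat v\|_1\le(\sqrt2+\sqrt6)^2<15$. ∎
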